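# The Price of Adversarial Label Noise for Nearest Neighbor Classification With a Learned Metric

Claude

*Autonomous unpublished manuscript*

***Abstract*— A learned distance metric is normally used in a $k$-nearest neighbor ($k$-NN) vote, so wrong labels damage both the metric and the vote. We ask how closely any learner can match the best Mahalanobis $k$-NN classifier built from clean labels after an adversary changes a fraction $\xi$ of them. Fix $k$ and the number of classes, and let $\xi$ be known. Consider distributions with a density in $\mathbb R^D$ on which the clean classifier has expected error at most $\rho$, where $\rho$ exceeds a constant multiple of $\xi$. We prove that the large-sample minimax excess error is $\min\{\xi\sqrt{\tau_D},\sqrt{\rho\xi}\}$ up to a factor $O(\ln^2(1/\xi))$, where $\tau_D$ is the strict kissing number. With no restriction on the clean error, the exact order is $\sqrt\xi$ in high dimension and $\xi\ln(1/\xi)$ in fixed dimension. The upper bounds are attained by repairing labels from reverse neighbors. Once a metric and its neighbor graph are given, the repair takes nearly linear time for $k=1$. For two classes and odd $k\ge3$, a linear program matches the clean error up to a constant factor and an additive term that tends to $O(\xi\ln^2(1/\xi))$. Under the noisy 3-XOR assumption, no polynomial-time learner can guarantee a small excess error for these $k$.**

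***Index Terms*— Distance metric learning, label noise, nearest neighbors, kissing number, minimax error.**

## I. Introduction

Many recognition and retrieval systems learn a Mahalanobis metric, for example by large margin nearest neighbor classification (LMNN) [2], and then label a new point by a vote of its nearest training points. When labels are collected from the web, some are wrong. The practical question is how much of the accuracy available with clean labels can still be obtained.

Wang and Tan [1] study this question through bounded influence. They argue that one noisy triplet moves their Bayesian LMNN metric only slightly. From this they derive a generalization bound whose noise term is proportional to $\xi/(1-\xi)$, where $\xi$ is the noise level. Their analysis concerns a Lipschitz loss on independent triplets, whereas their classification experiments measure the error of a 3-NN vote. In that vote, one label can have a very large influence. High-dimensional data contain *hubs*, points that are near neighbors of many others [10], and a wrong label on a hub is passed to all of them.

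Earlier work on noisy nearest neighbors is of three kinds. The first proves consistency and rates under random label noise, with growing $k$ and conditions on the distribution [4]–[6]. The second studies adversarial changes to the ordinary vote, either certifying individual predictions [7] or computing attacks [8]. The third edits or reweights the training set [9], sometimes using the reverse neighbors of each point [10], [11]. None of these, to our knowledge, determines the distribution-free cost of adversarial labels. The $O(\xi)$ bound for nasty noise [12] does not apply, because it needs a class of bounded VC dimension. Results on the sample complexity of metric learning, such as [3], do not treat corrupted votes.

In this work we determine that cost up to logarithmic factors. Let $\tau_D$ be the largest number of unit vectors in $\mathbb R^D$ whose pairwise angles all exceed $60^\circ$. For fixed $k$, for distributions with a density, and for clean error at most $\rho$ with $\rho/\xi$ above a constant, the worst-case excess error that remains at large sample sizes is

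$$\min\big\{\xi\sqrt{\tau_D},\ \sqrt{\rho\,\xi}\big\} \tag{1}$$

up to a factor $O(\ln^2(1/\xi))$. The unrepaired vote can lose a constant multiple of $\min\{\xi\tau_D,1\}$. Thus the best learner replaces the kissing number by its square root, and its loss is $O(\sqrt\xi)$ in every dimension. The lower bound applies to all learners, including Bayesian ones and those that use no metric. We also find a computational boundary. For a given metric, the 1-NN rule can be repaired efficiently, while the 3-NN rule cannot, under a standard hardness assumption.

The proofs require control of leave-one-out errors, a subject going back to [13]. The bounds in [14] depend exponentially on $D$. Bax *et al.* [15] remove the dimension for a modified estimator by inclusion and exclusion over withheld sets. We adapt their idea, and two others from complexity theory [18], [19], and prove in full the versions we need.

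Sec. II describes the model and the learner. Sec. III gives the upper and lower bounds, Sec. IV treats computation, and Sec. V concludes. Proofs are in the appendices.

## II. The Proposed Method

### A. Preliminary

Let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\mu$ on $\mathbb R^D\times\{1,\dots,C\}$, with $C\ge2$ and $n>k$. We say that $\mu$ *has a density* if its marginal on $\mathbb R^D$ does. Let $\mathcal A$ be the set of nonzero positive semi-definite $D\times D$ matrices with rational entries. Each $A\in\mathcal A$ defines

$$d_A^2(x,x')=(x-x')^TA(x-x').$$

Every training point carries an independent uniform mark in $[0,1]$. Distance ties go to the smaller mark, and ties in a vote go to the smaller label.

For a label vector $w=(w_1,\dots,w_n)$, let $g_{A,w}$ be the $k$-NN classifier that uses the metric $A$ and gives $x_j$ the label $w_j$. Write $R(g)$ for the error of a classifier on a fresh clean example, and put $R(A,w)=R(g_{A,w})$. For a nonempty family $\mathcal F\subseteq\mathcal A$, the benchmark is

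$$R^*_{\mathcal F}=\inf_{A\in\mathcal F}R(A,y).$$

It uses the whole sample, the clean labels, and the best metric in hindsight.

*Definition 1 (Label Noise of Level $\xi$):* Let $0<\xi\le1/2$ and $r=\lfloor\xi n\rfloor$. An adversary who sees $\mu$ and $S$ replaces $y$ by a vector $\tilde y$ that differs from it in at most $r$ places. The learner receives the marked points, $\tilde y$ and $\xi$.

The letters $c,c'$ denote positive constants that depend only on $k$ and $C$ and may change from line to line. The identity matrix is $\mathrm{Id}$. The number $\tau_D$ grows exponentially in $D$ [17].

### B. Training via Label Repair

Each training label has two roles. It is a target to be predicted from other points, and it is a vote cast on their behalf. We keep the targets fixed and allow $r$ votes to change.

Let $N_A(i)$ index the $k$ nearest neighbors of $x_i$ among the other training points, and define

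$$\tilde L(A,w)=\frac1n\,\#\{i:\text{the vote of }(w_j)_{j\in N_A(i)}\text{ differs from }\tilde y_i\}.$$

Let $L(A,w)$ be the same quantity with the clean targets $y_i$. Then $|L-\tilde L|\le\xi$.

**Algorithm 1** Metric Learning With Label Repair

**Input:** the points, the labels $\tilde y$, the level $\xi$, and a family $\mathcal F\subseteq\mathcal A$.

1. Minimize $\tilde L(A,w)$ over $A\in\mathcal F$ and all $w$ that differ from $\tilde y$ in at most $r$ places.
2. Return a minimizer $(\hat A,\hat w)$.

The vote $w_j$ is judged by the *reverse* neighbors of $x_j$, that is, the points that use it. A hub can do much damage, but it also has many reverse neighbors that can expose a wrong label.

### C. Prediction

New points are classified by $g_{\hat A,\hat w}$. The family $\mathcal F$ may depend on the data in any way. Taking $\mathcal F=\mathcal A$ learns the metric and the votes together. Taking $\mathcal F=\{A\}$ repairs the votes for a metric already learned from the same noisy sample, for instance by the method of [1].

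## III. Theoretic Analysis

### A. Robustness Against Label Noise

We first bound how many predictions a small set of points can reach, simultaneously for all metrics. The argument is a randomized form of the cone argument of Stone [16]. A *random split* puts each index independently into a set $H$ with probability $1/3$, and into a set $B$ otherwise.

*Lemma 1:* Suppose that $\mu$ has a density, $K\ge1$ and $1\le q\le n$. For $A\in\mathcal A$ and an index set $J$, let $W_{A,J}$ count the $i\in H$ for which one of the $K$ nearest points in $B$ has its index in $J$. Then

$$E\max_{A,\ |J|\le q}W_{A,J}\ \le\ qK\tau_D+q\log_2\frac{en}{q}+5D^2\log_2n .$$

(The proof is in Appendix A.)

The next two lemmas bound how far the repair can overfit. Put

$$\psi=\xi\ln\frac e\xi+\xi\sqrt{\tau_D\ln\frac e\xi},\qquad \delta_n=D\sqrt{\frac{\ln n}{n}},\qquad h=\xi\ln^2\frac e\xi+\frac{D^2\ln^2n}{n}.$$

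*Lemma 2:* Let $\Delta$ be the supremum of $|R(A,w)-L(A,w)|$ over $A\in\mathcal A$ and all $w$ that differ from $y$ in at most $2r$ places. Then $E\Delta\le c(\sqrt\xi+\delta_n)$. If $\mu$ has a density, then also $E\Delta\le c(\psi+\delta_n)$. (The proof is in Appendix B.)

*Lemma 3:* For $0<\alpha\le1$, let $\Delta_\alpha$ be the supremum of

$$\big(|R(A,w)-L(A,w)|-\alpha[R(A,w)+L(A,w)]\big)_+$$

over $A\in\mathcal A$ and all $w$ that differ from $y$ in at most $5kr$ places. Then $E\Delta_\alpha\le ch/\alpha$. This remains true if the $w_j$ lie in a larger alphabet whose size depends only on $k$ and $C$, and the vote is any fixed function of the $k$ nearest symbols. (The proof is in Appendix C.)

### B. Generalization Error in the Presence of Label Noise

*Theorem 1:* For every distribution, every adversary of level $\xi$ and every family $\mathcal F$, the excess error $\mathcal E=E[R(\hat A,\hat w)-R^*_{\mathcal F}]$ of Alg. 1 satisfies

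$$\mathcal E\le c\,(\sqrt\xi+\delta_n), \tag{2}$$

$$\mathcal E\le c\,\Big(\sqrt{h\,E R^*_{\mathcal F}}+h\Big). \tag{3}$$

If $\mu$ has a density, then also

$$\mathcal E\le c\,(\psi+\delta_n). \tag{4}$$

(The proof is in Appendix D.)

No learner does much better, even if it only has to compete with the Euclidean metric.

*Theorem 2:* There is a constant $c_0=c_0(k)\ge2$ with the following property. Let $D\ge1$ and $c_0\xi\le\rho\le1$, and put $M=\min\{\tau_D,\rho/\xi\}$. For all sufficiently large $n$ and every learner $\hat g$, there are an adversary of level $\xi$ and a two-class distribution with a density such that $E R(\mathrm{Id},y)\le\rho$ and

$$E[R(\hat g)-R(\mathrm{Id},y)]\ \ge\ c\,\Big(\xi\sqrt M+\xi\ln\frac\rho\xi\Big). \tag{5}$$

The bound $c\,\xi\sqrt M$ is already forced by noise that overwrites the labels in a fixed region of probability at most $\xi/2$. (The proof is in Appendix E.)

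The square root has a simple source. Suppose that a hub serves $m$ sites, and that its label predicts theirs with an advantage of order $1/\sqrt m$. The labels at the sites are then too weak to reveal the label of the hub. Yet knowing it saves about $\sqrt m$ errors per $n$ predictions, and the adversary can erase it with $O(1)$ changes. Geometry limits $m$ to $\tau_D$, and the bound on the clean error limits it to about $\rho/\xi$.

### C. Sample Complexity in the Presence of Label Noise

*Definition 2 (Noise Floor):* Let

$$\Phi(\xi,D,\rho)=\limsup_{n\to\infty}\ \inf_{\hat g}\ \sup\ E[R(\hat g)-R^*_{\mathcal A}].$$

The supremum is over adversaries of level $\xi$ and distributions with a density and $ER^*_{\mathcal A}\le\rho$. As usual in distribution-free theory, the worst distribution may depend on $n$.

*Theorem 3:* If $c_0\xi\le\rho\le1$, then

$$c\min\{\xi\sqrt{\tau_D},\sqrt{\rho\xi}\}\ \le\ \Phi(\xi,D,\rho)\ \le\ c'\ln^2\!\Big(\frac e\xi\Big)\min\{\xi\sqrt{\tau_D},\sqrt{\rho\xi}\}. \tag{6}$$

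For $\rho=1$, the following hold with constants depending only on $k$ and $C$.

1. If $\tau_D\ge1/\xi$, then $\Phi=\Theta(\sqrt\xi)$.
2. If $\tau_D\le\ln(1/\xi)$, then $\Phi=\Theta(\xi\ln(1/\xi))$.

(The proof is in Appendix F.)

By (2), expected excess error $\epsilon\le1/2$ is attainable whenever $\xi\le c\epsilon^2$ and $n\ge c'D^2\epsilon^{-2}\ln(2D/\epsilon)$. Conversely, let $\epsilon$ be small and $\tau_D\ge\epsilon^{-2}$, which needs only $D$ of order $\ln(1/\epsilon)$. By (5), a noise level equal to a sufficiently large multiple of $\epsilon^2$ makes this guarantee impossible at all large sample sizes.

### D. Summary

For the error of the nearest neighbor vote, no learner has a worst-case noise term that is linear in $\xi$. A nearly linear term is possible when the dimension is small or the clean error is comparable to $\xi$. In high dimension, with no bound on the clean error, the tolerable noise level is of order $\epsilon^2$. This does not contradict [1], whose bound concerns a different loss.

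## IV. Implementation Details

The search over all metrics in Alg. 1 is finite, since only finitely many neighbor orders occur, but we do not claim that it is efficient. In this section a metric $A$ is given. It may have been learned from the noisy sample.

### A. Efficient Repair

*Theorem 4:*

1. For $k=1$ and $\mathcal F=\{A\}$, Alg. 1 runs in time $O(n\log n)$ once the nearest neighbor graph is known.
2. For two classes and odd $k$, one linear program of size $O(kn)$ yields a classifier $\hat g$ with $ER(\hat g)\le18(k+1)\,ER(A,y)+ch$.

(The proof is in Appendix G.)

### B. Hardness for Three or More Neighbors

The factor in part 2) cannot be reduced to one under the following average-case assumption, which is of the type introduced in [21], [22].

*Assumption 1 (Noisy 3-XOR):* Let $\theta$ be uniform on $\{\pm1\}^p$. An example is a uniform triple $U\subseteq\{1,\dots,p\}$ with the sign $\prod_{j\in U}\theta_j$, flipped with probability $1/100$. Given any constant multiple of $p$ independent examples, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing them from examples with uniformly random signs.

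*Theorem 5:* Let $k\ge3$ be odd and let $\xi>0$ be any constant. Under Assumption 1, no learner that trains and predicts in polynomial time guarantees

$$E[R(\hat g)-R(\mathrm{Id},y)]\le1/40$$

for all large $n$, all adversaries of level $\xi$, and all finitely supported two-class distributions in dimension $D=O(\log n)$. (The proof is in Appendix H.)

On the same instances, (2) gives excess error $O(\sqrt\xi)+o(1)$, so for small $\xi$ the obstacle is computational. The reduction follows the idea of [20], where random constraints on three variables make sparse majorities hard to learn.

## V. Conclusion

For fixed $k$ and distributions with a density, the worst-case price of adversarial label noise is given by (1) up to logarithmic factors, and repair from reverse neighbors attains it. Under Assumption 1, efficient repair with small excess error is possible for one neighbor and impossible for three.

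We have not closed the logarithmic gap in (6) outside the two cases of Theorem 3. The best dependence on $k$ also remains open, and the results have not been tested experimentally.

## Appendix A

*Proof of Lemma 1:*

Call the collection of neighbor orders that $A$ induces on the sample its *pattern*. Given the marks, it is determined by the signs of at most $n^3$ linear functions of $A$. Such functions have at most $(2n^3+1)^{D^2}$ sign vectors. Hence the number $\Pi$ of patterns satisfies

$$\ln\Pi\le\Lambda:=5D^2\ln n. \tag{7}$$

This count does not need a density.

With a density, almost surely all pairwise distances are nonzero and distinct for every $A$ in the countable set $\mathcal A$. Fix such a sample, a matrix $A$ and a set $J$ with $|J|=q$. Measure lengths and angles after the map $x\mapsto A^{1/2}x$.

We reveal the split gradually. For each $j\in J$ in turn, start an empty list $M_j$ and scan the other indices $i$ by increasing distance from $x_j$.

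- *Skip* $i$ if at least $K$ members $l\in M_j$ satisfy $\angle x_lx_jx_i\le60^\circ$.
- Otherwise *inspect* $i$: reveal whether $i\in B$, unless this is already known, and add $i$ to $M_j$ if it is.

Suppose that $i$ is skipped, and let $l$ be one of the members responsible. Put $a=d_A(x_i,x_j)$ and $b=d_A(x_l,x_j)$, so that $0<b<a$. Then $d_A^2(x_i,x_l)\le a^2+b^2-ab<a^2$. So $K$ points of $B$ are nearer to $x_i$ than $x_j$ is. It follows that every index counted by $W_{A,J}$ is inspected at some time.

Each member of $M_j$ makes an angle of at most $60^\circ$ with at most $K-1$ earlier members. Greedy coloring divides $M_j$ into $K$ sets whose pairwise angles exceed $60^\circ$. Thus $|M_j|\le K\tau_D$.

Let $n_H$ and $n_B$ count the distinct inspected indices in $H$ and $B$. We have shown that $W_{A,J}\le n_H$ and $n_B\le qK\tau_D$. During the process, $2^{n_H-n_B}$ is a martingale, because $\frac13\cdot2+\frac23\cdot\frac12=1$. Therefore

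$$E\,2^{W_{A,J}}\le2^{qK\tau_D}.$$

The count depends on $A$ only through its pattern, and it increases with $J$. Sum over the patterns and the $\binom nq\le(en/q)^q$ sets, and apply Jensen's inequality. ∎

## Appendix B

*Proof of Lemma 2:*

We use symmetrization and the following finite maximal inequality [23, Ch. 26]. If the vectors in a finite set $V$ have entries in $\{0,\pm1\}$ and at most $s$ nonzero entries, then for independent uniform signs $\sigma_i$,

$$E\max_{v\in V}\Big|\sum_i\sigma_iv_i\Big|\le\sqrt{2s\ln(2|V|)}. \tag{8}$$

*Step 1: Reduction to withheld points.* Fix $A$ and $w$. For an example $z$ and a set $T$ of $k$ indices, let $\ell(z,T)$ indicate that the vote of $(w_j)_{j\in T}$ misclassifies $z$. Let $N(z,I)$ be the $k$ indices in $I$ nearest to $z$.

For a set $P$ of $k$ positive integers with largest element $K$, let $N_P(z,B)$ be the members of $B$ whose distance ranks from $z$ lie in $P$. The corresponding loss is taken to be zero if $|B|<K$. Put

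$$c_P=(3/2)^k(-1/2)^{K-k}.$$

If $|I|\ge k$ and $B$ contains each member of $I$ independently with probability $2/3$, then

$$\ell(z,N(z,I))=E_B\sum_Pc_P\,\ell(z,N_P(z,B)). \tag{9}$$

To see this, fix a $k$-set $T\subseteq I$. Let $u$ count the members of $I\setminus T$ that precede the last member of $T$. The coefficient of $\ell(z,T)$ on the right is $(\frac13-\frac23\cdot\frac12)^u$. It equals one if $u=0$ and zero otherwise, which proves (9). This identity is a version of the inclusion and exclusion in [15].

Deleting one training point changes the prediction at $z$ for at most $k$ choices of that point. Hence $n(L-R)$ differs by at most $k$ from

$$\sum_i\big[\ell(z_i,N(z_i,I_i))-E_z\ell(z,N(z,I_i))\big],\qquad I_i=\{1,\dots,n\}\setminus\{i\}.$$

In a random split, conditionally on $i\in H$, the set $B$ is a $2/3$-subset of $I_i$. By (9), the last sum equals

$$3\,E_H\sum_Pc_P\sum_{i\in H}\big[\ell(z_i,N_P(z_i,B))-E_z\ell(z,N_P(z,B))\big].$$

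Move the supremum over $(A,w)$ inside. Given the split and the examples in $B$, the class of loss functions is fixed and the examples in $H$ are independent. Symmetrization gives

$$nE\Delta\le k+6\sum_P|c_P|\,E\sup_{A,w}\Big|\sum_{i\in H}\sigma_i\,\ell(z_i,N_P(z_i,B))\Big|. \tag{10}$$

There are $\binom{K-1}{k-1}$ sets $P$ with maximum $K$, so $\sum_P|c_P|K\le c$. If $r=0$, then (7) and (8) finish the proof. Otherwise put $q=2r\le n$.

*Step 2: Grouping the changed votes by degree.* Fix $P$, the sample and the split. For a given pattern, let $v(w)\in\{0,1\}^H$ be the loss vector in (10), and define

$$d_j=\#\{i\in H:j\in N_P(z_i,B)\}.$$

Then $\sum_jd_j\le kn$. Choose $m=2^t$, with $t\ge0$ an integer and $qm\le n$. Let $w^a$ agree with $w$ where $d_j\ge2^a$, and with $y$ elsewhere. Since $v(w^0)=v(w)$,

$$v(w)=v(y)+[v(w^t)-v(y)]+\sum_{a=0}^{t-1}[v(w^a)-v(w^{a+1})]. \tag{11}$$

At most $kn/2^a$ indices have degree at least $2^a$. So for $a\le t$, the number of choices of the pattern and $w^a$ is at most

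$$\Pi\cdot\big(eCkn/(q2^a)\big)^q.$$

These data determine the $a$-th difference in the sum in (11), and that difference has at most $q2^{a+1}$ nonzero entries. The vector $v(w^t)-v(y)$ has at most $W$ nonzero entries, where $W=\max_{A,|J|\le q}W_{A,J}\le n$. The vector $v(y)$ takes at most $\Pi$ values.

Apply (8) to each term, and write $u=\ln(en/(qm))\ge1$. The sum over $a$ contributes at most

$$c\sum_{j=1}^{t}\sqrt{qm2^{-j}\big(q(u+j)+\Lambda\big)}\le c'\big(q\sqrt{mu}+\sqrt{n\Lambda}\big).$$

By Jensen's inequality, the expectation in (10) is therefore at most

$$c\sqrt{(qm+EW)\,q\ln\frac{en}{qm}}+c\sqrt{n\Lambda}. \tag{12}$$

*Step 3: Two choices of $m$.* First choose $m$ with $n/2<qm\le n$, and use $W\le n$. Then (12) is at most $cn(\sqrt\xi+\delta_n)$.

If $\mu$ has a density, choose $m=1$ and use Lemma 1. Since $q\ln(en/q)\le n$, (12) is at most

$$c\Big(q\sqrt{K\tau_D\ln\frac{en}q}+q\ln\frac{en}q+\sqrt{n\Lambda}\Big)\le c'Kn(\psi+\delta_n).$$

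Substituting the two bounds in (10) proves the lemma. ∎

## Appendix C

*Proof of Lemma 3:*

Draw $2n$ independent marked examples $z_{i,+},z_{i,-}$ and independent uniform signs $\varepsilon_i$. The *selected* examples $z_{i,\varepsilon_i}$ form the training sample. Condition on the $2n$ examples, and fix a pattern and an assignment of voting symbols on all of them.

For $v=(i,\pm)$, let $e_v$ indicate that $z_v$ is misclassified by its $k$ nearest selected points outside pair $i$. Put $T=\sum_ie_{i,\varepsilon_i}$ and $\Gamma=\sum_ie_{i,-\varepsilon_i}$. For an integer $K\ge k$, put $\eta_K=(K+1)^k2^{-K/2}$. We claim that for every $t>0$,

$$\Pr\big\{|T-\Gamma|>\alpha(T+\Gamma)+5Kt/\alpha+2n\eta_K\big\}\le2e^{-t}. \tag{13}$$

We treat $T-\Gamma$, as the other sign is identical. Let $U$ be the corresponding event, and suppose that $\Pr(U)>e^{-t}$.

*Step 1: Fixing a few signs.* We use the restriction argument of [18]. Choose a largest index set $I$, together with an assignment $a$, such that

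$$\Pr(\varepsilon_I=a\mid U)\ge2^{-|I|/2}.$$

The empty set qualifies. The left side is less than $2^{-|I|}e^t$, so $|I|\le3t$. Call the indices outside $I$ *free*.

Let $P'$ be the uniform law conditioned on $\varepsilon_I=a$, and let $Q=P'(\cdot\mid U)$. Then $P'(U)\ge2^{|I|/2}\Pr(U)>e^{-t}$. By maximality, each assignment to a set $J$ of free indices has $Q$-probability at most $2^{-|J|/2}$.

For $v=(i,\pm)$, call the nearer point of each other pair its *front point*. Let $J_v$ consist of the $K$ free pairs, other than $i$, with the nearest front points. Say that $v$ is *resolved* if at least $k$ of these front points are selected. If there are fewer than $K$ such pairs, take them all and declare $v$ resolved.

An unresolved $v$ arises from at most $(K+1)^k$ assignments to $J_v$, so $Q(v\text{ is unresolved})\le\eta_K$. If $v$ is resolved, its $k$ nearest selected points lie in pairs from $I\cup J_v$. Hence, on $\{\varepsilon_I=a\}$, the variable $\bar e_v=e_v1\{v\text{ is resolved}\}$ depends only on the signs in $J_v$.

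For free $i$, put $f_i=\bar e_{i,+}-\bar e_{i,-}$. This depends on a set of at most $2K$ free signs that excludes $\varepsilon_i$. Moreover,

$$\sum_if_i^2\le T+\Gamma,\qquad E_Q(T-\Gamma)\le E_Q\sum_i\varepsilon_if_i+3t+2n\eta_K. \tag{14}$$

*Step 2: A random order.* As in [19], order the free indices at random. Call $i$ *late* if it follows all of $J_{i,+}\cup J_{i,-}$. This has probability $p_i\ge1/(2K+1)$. For a fixed order and $\lambda>0$, put

$$X=\sum_{i\text{ late}}\Big(\frac{\lambda\varepsilon_if_i}{p_i}-\frac{\lambda^2f_i^2}{2p_i^2}\Big).$$

Exposing the signs in this order and using $\cosh s\le e^{s^2/2}$ gives $E_{P'}e^X\le1$. By Jensen's inequality, $E_QX\le\ln(1/P'(U))<t$. Average over the orders and take $\lambda=2\alpha/(2K+1)$ to obtain

$$E_Q\sum_i\varepsilon_if_i\le\frac{(2K+1)t}{2\alpha}+\alpha E_Q(T+\Gamma).$$

With (14), this gives $E_Q[T-\Gamma-\alpha(T+\Gamma)]\le5Kt/\alpha+2n\eta_K$. That is impossible, because $Q$ is supported on $U$. So (13) holds.

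*Step 3: The supremum.* Extend each $w$ to the $2n$ examples by keeping the true labels on the unselected ones. The number of patterns and assignments with at most $5kr$ changes is at most $e^{t_0}$, where

$$t_0=c\big(D^2\ln n+\xi n\ln(e/\xi)\big).$$

A union bound in (13), followed by integration, gives

$$E\max\big(|T-\Gamma|-\alpha(T+\Gamma)\big)_+\le5K(t_0+2)/\alpha+2n\eta_K.$$

Here $T=nL(A,w)$, and $E[\Gamma\mid S]$ is within $k$ of $nR(A,w)$. The expression being maximized is convex and 2-Lipschitz in $\Gamma$. So the same bound, increased by $2k$, holds for $nE\Delta_\alpha$.

Finally, put $\zeta=\max\{\xi,1/n\}$ and take $K=\lceil c\ln(e/\zeta)\rceil$ large enough that $\eta_K\le\zeta$. Then $Kt_0\le cnh$, and the lemma follows. ∎

## Appendix D

*Proof of Theorem 1:*

The clean vector $y$ is feasible in Alg. 1. Hence

$$L(\hat A,\hat w)\le L(A,y)+2\xi\qquad\text{for every }A\in\mathcal F.$$

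Also, $\hat w$ differs from $y$ in at most $2r$ places. Thus $R(\hat A,\hat w)\le R^*_{\mathcal F}+2\xi+2\Delta$, and Lemma 2 gives (2) and (4).

For $\alpha\le1/2$, we have $(1-\alpha)R\le(1+\alpha)L+\Delta_\alpha$, and likewise with $R$ and $L$ exchanged. Apply the first inequality at $(\hat A,\hat w)$ and the second at $(A,y)$. This gives

$$R(\hat A,\hat w)\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^2R^*_{\mathcal F}+c(\xi+\Delta_\alpha)\le(1+16\alpha)R^*_{\mathcal F}+c(\xi+\Delta_\alpha).$$

Lemma 3 with $\alpha=\min\{1/2,\sqrt{h/ER^*_{\mathcal F}}\}$ gives (3). ∎

## Appendix E

*Proof of Theorem 2:*

*Step 1: Parameters.* Write $\pi(b)=e^{-b}b^k/k!$, and set

$$b_0=24k,\qquad c_0=\frac{b_0+1}{k\pi(b_0)},\qquad m=\min\Big\{\tau_D,\Big\lfloor\frac{\rho}{c_0\xi}\Big\rfloor\Big\},\qquad\gamma=\frac1{4\sqrt m}.$$

Then $m\ge1$ and $m\ge M/(2c_0)$. The continuous function $k\pi(b)/(b+m)$ is at least $\xi/\rho$ at $b_0$ and tends to zero. So we can choose $b\ge b_0$ with

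$$\frac{k\pi(b)}{b+m}=\frac\xi\rho. \tag{15}$$

Since $k\pi(b)\ge e^{-b}$ and $\ln(b+m)\le b+\sqrt m$,

$$2b+\sqrt m\ge\ln(\rho/\xi). \tag{16}$$

Put $G=\lfloor\rho n/(2(b+m))\rfloor$. All limits below are as $n\to\infty$, with $b$ and $m$ fixed. By (15), $G\pi(b)/n\to\xi/(2k)$.

*Step 2: The distributions.* Take $G$ widely separated *cells*. Each has a central ball, the *hub*, and $m$ other balls, the *sites*. The site centers are at distance one from the hub center, with pairwise angles above $60^\circ$. Their mutual distances therefore exceed one.

Make the balls small enough that the following hold. From any point of a site, its own site and its hub are nearer than everything else. From any point of a hub, that hub is nearer than everything else.

Give each hub probability $b/n$ and each site probability $1/(4n)$. The cells have total probability at most $\rho/2$. Put the rest on a distant ball with label $+1$. The distribution is uniform within each ball.

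The labels are chosen from a prior. Each cell has an independent uniform sign $\theta$, which labels its hub. Each site is independently *loyal* with probability $\gamma$. All points of a loyal site have label $\theta$. At any other site, every example receives an independent uniform sign.

Let $R_B$ be the Bayes error, which is half the probability of the sites that are not loyal. For any classifier, $R-R_B$ is at least the probability of the points it misclassifies in hubs and loyal sites.

The sample counts in any fixed number of hubs and sites converge to independent Poisson variables, with means $b$ and $1/4$ respectively. The distant ball contains at least $k$ points with probability tending to one. In particular, $ER(\mathrm{Id},y)\le\rho$ for large $n$, for every distribution in the family.

*Step 3: The clean classifier.* If a hub contains at least $k$ sample points, the clean $k$-NN rule is correct on that hub and on all its loyal sites. Also,

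$$\Pr\{\mathrm{Poisson}(b)<k\}\le\pi(b)\sum_{j\ge1}(k/b)^j\le\pi(b)/12.$$

Averaging over the prior,

$$E[R(\mathrm{Id},y)-R_B]\le\frac{G\pi(b)}{12n}\Big(b+\frac{\gamma m}4\Big)+o(1). \tag{17}$$

*Step 4: The attack.* The adversary writes $+1$ on all points of every hub that contains exactly $k$ points. The counts in two cells are asymptotically independent. By Chebyshev's inequality, the fraction of overwritten labels tends in probability to $\xi/2$. If the budget would be exceeded, the adversary does nothing. This changes expected errors by $o(1)$, so we ignore it.

Condition on the sample locations, and consider an attacked cell whose sites contain $t_1,\dots,t_m$ points. The only information about its sign is in the labels at its sites. Let $V$ be the total variation distance between their laws under $\theta=+1$ and $\theta=-1$.

At a site with $t\ge1$ points, the law is uniform with weight $1-\gamma$ and constantly $\theta$ with weight $\gamma$. Put $u=(1-\gamma)2^{-t}$. The squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ between the two laws is

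$$2(\sqrt{u+\gamma}-\sqrt u)^2\le\frac{\gamma^2}{2u}\le\gamma^22^t.$$

This quantity is subadditive over independent sites and dominates the squared total variation. Hence $V^2\le\gamma^2\sum_s2^{t_s}$. Under the limiting Poisson law,

$$EV\le\gamma\sqrt{me^{1/4}}<1/2.$$

The same bound holds conditionally on any given site being empty.

At each point of the cell, the learner predicts $\theta$ incorrectly with probability at least $(1-V)/2$. The loyalty of an empty site is independent of both $\theta$ and the observations. A site is empty with limiting probability $e^{-1/4}>2/3$. Therefore

$$E[R(\hat g)-R_B]\ge\frac{G\pi(b)}{6n}\Big(b+\frac{\gamma m}4\Big)-o(1). \tag{18}$$

Subtracting (17) from (18) leaves

$$\frac{\xi}{24k}\Big(b+\frac{\sqrt m}{16}\Big)-o(1),$$

where the $o(1)$ term does not depend on the learner. Some distribution in the family attains at least this average. Now (16) gives (5).

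*Step 5: Noise on a fixed region.* Take instead $b=b_0$ and $G=\lfloor\xi n/(2b_0)\rfloor$, and overwrite all hubs. Their union has probability at most $\xi/2$. The cells have probability at most $\xi m\le\rho/2$. Inequalities (17) and (18) hold with $\pi(b)$ replaced by one, and their difference is at least $c\,\xi\sqrt m$. ∎

*The unrepaired vote:* In Steps 1–4, take $\rho=1$, make every site loyal, and set every $\theta=-1$. After the attack, the ordinary Euclidean vote is wrong on every attacked hub and all its empty sites. Comparing with (17) for $\gamma=1$, it loses at least $c\,\xi m\ge c'\min\{\xi\tau_D,1\}$, as stated in Sec. I.

## Appendix F

*Proof of Theorem 3:*

Since $R^*_{\mathcal A}\le R(\mathrm{Id},y)$, all the lower bounds follow from (5).

For the upper bounds, use Alg. 1 with $\mathcal F=\mathcal A$ and let $n\to\infty$. Inequality (4) gives $\Phi\le c\,\xi\sqrt{\tau_D}\ln(e/\xi)$. Inequality (3) and $\xi\le\rho$ give $\Phi\le c\sqrt{\rho\xi}\ln^2(e/\xi)$. These prove (6). The upper bounds in cases 1) and 2) follow from (2) and (4) respectively. ∎

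## Appendix G

*Proof of Theorem 4:*

For $k=1$, the objective is a sum of terms that each involve one $w_j$. For every $j$, find the most frequent noisy label among its reverse neighbors, and compute the gain from using that label in place of $\tilde y_j$. Making the changes with the $r$ largest gains is optimal. Sorting does this in time $O(n\log n)$.

For part 2), write the labels as $\pm1$ and solve

$$\min_{u\in[-1,1]^n}\ \sum_i\Big(1-\tilde y_i\sum_{j\in N_A(i)}u_j\Big)_+\qquad\text{subject to }\|u-\tilde y\|_1\le2r.$$

The vector $y$ is feasible. Because $k$ is odd, its objective value is at most $(k+1)n(L(A,y)+\xi)$.

Round each $u_j$ toward $\tilde y_j$ to a multiple $w_j$ of $1/(2k)$. Predict by the sign of the sum of the $k$ nearest $w_j$, taking $+1$ at zero. The vector $w$ differs from $\tilde y$ in at most $4kr$ places, and hence from $y$ in at most $5kr$ places.

Rounding moves each sum by at most $1/2$. So every training error of $w$ contributes at least $1/2$ to the objective at $u$, and

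$$L(A,w)\le2(k+1)(L(A,y)+\xi)+\xi.$$

With $\alpha=1/2$, we have $R(A,w)\le3L(A,w)+2\Delta_{1/2}$ and $L(A,y)\le3R(A,y)+2\Delta_{1/2}$. Lemma 3, for the larger alphabet, finishes the proof. ∎

## Appendix H

*Proof of Theorem 5:*

The adversary need not use its whole budget, so assume that $\xi\le1/100$.

*Step 1: The points.* For $j=1,\dots,p$, put $v_j=(j,j^2,\dots,j^6)$ and define the rational unit vector

$$a_j=\frac{(2v_j,\ 1-\|v_j\|^2)}{1+\|v_j\|^2}\in\mathbb R^7.$$

For a triple $U$, write

$$-\kappa\prod_{l\in U}(t-l)^2=s_0+\langle s,(t,\dots,t^6)\rangle.$$

Here $\kappa>0$ is a rational number of $O(\log p)$ bits, small enough that $s_U=(s,s_0)$ has norm at most one. Then

$$\langle s_U,a_j\rangle+s_0=-\frac{2\kappa\prod_{l\in U}(j-l)^2}{1+\|v_j\|^2}.$$

So the three vectors $a_j$ with $j\in U$ are equidistant from $s_U$, and are nearer to it than the others.

Choose vectors $f_U\in\{\pm1\}^d$ with pairwise Hamming distances at least $d/3$, where $12<d=O(\log p)$. The greedy construction of codes does this in polynomial time.

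Place hub $j$ at $(a_j,0)$ and site $U$ at $(s_U,f_U)$. The squared distance from a site to any hub is at most $d+4$. The squared distance between two sites is at least $4d/3>d+4$.

*Step 2: The clean error.* Draw $\theta$ uniformly from $\{\pm1\}^p$. The hubs share probability $\xi/2$ equally, and hub $j$ has label $\theta_j$. The sites share the rest equally. Site $U$ has label $-\prod_{j\in U}\theta_j$, flipped with probability $1/100$.

Let $n$ be a sufficiently large constant multiple of $p$. For large $p$, with probability at least $0.999$, a given site contains no sample point and its three hubs together contain at least $k$. In that case its neighbors are the $k$ points in those hubs with the smallest marks. The hubs of these $k$ points are independent and uniform in $U$.

With probability $3/4$, the three signs on $U$ are not all equal, and then $-\prod_{j\in U}\theta_j$ is their majority. The vote returns this majority with probability

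$$\Pr\{\mathrm{Bin}(k,2/3)>k/2\}\ge20/27,$$

since this probability increases over odd $k$. So the vote agrees with the unflipped label with probability at least $5/9$. Averaging over $\theta$,

$$ER(\mathrm{Id},y)\le\tfrac49+0.01+0.001+\tfrac\xi2<0.461.$$

*Step 3: The reduction.* The adversary writes $+1$ on every hub point. This is within its budget with probability $1-o(1)$.

Given $n+1$ examples from Assumption 1, we generate the corrupted sample without knowing $\theta$. Each training point is, with probability $\xi/2$, a uniform hub with label $+1$. Otherwise it is the site of the next example, with its sign negated. Run the learner, and accept if it predicts the negated sign of an unused example.

If the signs are uniformly random, the acceptance probability is $1/2$. In the other case, the assumed guarantee gives expected error below $0.486$. The error conditional on a site is then below $0.486/0.995<0.489$. So the acceptance probability is at least $0.511-o(1)$, contrary to Assumption 1. ∎
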